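# A sharp threshold for active-set identification by a derivative-free trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constrained optimization; Trust region; Active-set identification

**Abstract.** We study the derivative-free trust-region algorithm of Conejo, Karas, Pedroso, Ribeiro and Sachine for smooth minimization over a closed convex set. The algorithm tries a step only when the radius is at most $\alpha$ times a stationarity measure, and otherwise multiplies the radius by $\tau_1$. Under the original hypotheses, and with subproblems solved exactly, we prove that the projected gradient tends to zero for all problems and all admissible models if and only if $\alpha\tau_1>1$. In that case linear programs are solved in finitely many iterations. A corresponding threshold holds for a class of inexact steps. For exact steps and an expansion threshold below one, we also show that every failing run, in any dimension, eventually follows the same one-dimensional piecewise linear map. As a consequence, if the contraction factors are drawn independently from a bounded density with compact support in $(0,1)$, the sharp condition for almost sure success becomes $\alpha>1$.

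## 1. Introduction

This work concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f$ is a smooth function whose derivatives cannot be evaluated. Conejo et al. [7] proposed a trust-region algorithm for (1) and proved its global convergence. We ask whether its iterates actually reach the constraints that are active at the solution, or only approach them. The relevant quantity is the norm of the projected gradient,

$$s(x)=\min\{\|\nabla f(x)+\nu\| : \nu\in N(x)\}, \tag{2}$$

where $N(x)$ is the normal cone to $\Omega$ at $x$. It vanishes exactly at the stationary points, but it is discontinuous, so a sequence may converge to a solution while $s(x^k)$ stays away from zero. Under suitable regularity, the condition $s(x^k)\to0$ characterizes the convergent sequences that identify the optimal face in finitely many iterations [3,4,6,16].

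For trust-region methods with derivatives, identification was established by Burke, Moré and Toraldo [5], and by Conn, Gould, Sartenaer and Toint [8], who allow inexact gradients. Without derivatives, Lewis and Torczon [12] and Larson, Menickelly and Zebiane [11] work with estimates of the active set. Brilli et al. [1] prove that the iterates of a line search method identify active bounds, by means of an extrapolation phase. Hough and Roberts [10] weaken the model requirements of [7] and obtain a complexity bound for a continuous stationarity measure. We know of no result on $s(x^k)$ for derivative-free trust-region methods over general convex sets.

The arguments of [5,8] do not carry over, because the algorithm of [7] refuses to move while $\Delta_k>\alpha\pi_k$. Here $\Delta_k$ is the radius and $\pi_k$ is a stationarity measure of the model. The radius is then multiplied by $\tau_1$, and this can keep the optimal face permanently out of reach. In [7], $\alpha$ is a scaling parameter that may be set to one. We show that it decides the answer to our question. For exact solutions of the subproblems, under the hypotheses of [7], there are three regimes.

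- If $\alpha>1/\tau_1$, then $s(x^k)\to0$ in every run. No polyhedrality or nondegeneracy is needed, and $O(\varepsilon^{-2})$ successful iterations suffice to obtain $s(x^k)\le\varepsilon$.
- If $1<\alpha\le1/\tau_1$, identification can fail, even for a linear program. However, when the expansion threshold $\eta_2$ is below one, arbitrarily small independent perturbations of the contraction factor, with bounded density, remove the failure almost surely.
- If $\alpha\le1$, the algorithm fails to reach the minimizer of $x$ over $[0,\infty)$ from almost every starting point, with or without such perturbations.

The thresholds do not depend on the problem. This contrasts with the thresholds found by Rieussec and Bastin [14] for a similar parameter in unconstrained minimization, which govern the inactivity of the trust region and depend on the solution.

Section 2 recalls the algorithm and describes the admissible steps. Section 3 treats the first regime, and Section 4 the other two. Section 5 contains our conclusions. All norms are Euclidean, and $P_\Omega$ is the projection onto $\Omega$.

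## 2. The algorithm

It follows from (2) that

$$\nabla f(x)^T(x-y)\le s(x)\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{3}$$

In particular, $s$ dominates the stationarity measures of both [7] and [10].

Iteration $k$ uses a model $Q_k(d)=f(x^k)+(g^k)^Td+\frac12d^TG_kd$, with $G_k$ symmetric. Put $p^k=P_\Omega(x^k-g^k)-x^k$ and $\pi_k=\|p^k\|$, so that

$$-g^k-p^k\in N(x^k+p^k). \tag{4}$$

The step $d^k$ is a feasible point of the subproblem

$$\text{minimize } Q_k(d)\quad\text{subject to } x^k+d\in\Omega,\quad \|d\|\le\Delta_k. \tag{5}$$

We write $\mathrm{pred}_k=Q_k(0)-Q_k(d^k)$, $\mathrm{ared}_k=f(x^k)-f(x^k+d^k)$ and $\gamma_k=\mathrm{ared}_k/\mathrm{pred}_k$. As in [7], the step must satisfy, for a fixed $c_1>0$,

$$\mathrm{pred}_k\ge c_1\pi_k\min\Big\{\frac{\pi_k}{1+\|G_k\|},\Delta_k,1\Big\}. \tag{6}$$

**Algorithm 1** (Conejo et al. [7]).

*Data:* $x^0\in\Omega$, $\alpha>0$, $\Delta_0>0$, $0<\tau_1<1\le\tau_2$, $0\le\eta<\eta_1<1$, $\eta_2\ge\eta_1$.

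For $k=0,1,\dots$, build $Q_k$ and proceed as follows.

1. If $\Delta_k>\alpha\pi_k$, set $x^{k+1}=x^k$ and $\Delta_{k+1}=\tau_1\Delta_k$, and skip Steps 2 and 3.
2. Compute $d^k$. Set $x^{k+1}=x^k+d^k$ if $\gamma_k>\eta$, and $x^{k+1}=x^k$ otherwise.
3. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\gamma_k<\eta_1$. Set $\Delta_{k+1}=\tau_2\Delta_k$ if $\gamma_k>\eta_2$ and $\|d^k\|=\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k$.

Condition (6) alone cannot give identification, since it allows a solver that always stops halfway to the boundary. We therefore use a requirement in the spirit of [5]. Given $\theta\in(0,1]$, we call $d^k$ a *$\theta$-step with constant $c_3$* if there exist a feasible point $u^k$ of (5), a number $\lambda_k\ge0$ and a vector $\nu^k\in N(x^k+u^k)\cap N(x^k+d^k)$ such that

$$Q_k(d^k)\le Q_k(u^k),\qquad \|g^k+\nu^k+\lambda_ku^k\|\le c_3\Delta_k,\qquad \lambda_k=0\ \text{ if }\|u^k\|<\theta\Delta_k. \tag{7}$$

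The next lemma shows that the usual solvers produce such steps. Let $\beta_k=1+\|G_k\|$ and $u(t)=P_\Omega(x^k-tg^k)-x^k$.

**Lemma 2.1.** *Each of the following choices is a $\theta$-step with constant $\beta_k$ and satisfies (6) with $c_1=\theta/2$.*

(i) *Let $u^k=u(t)$, where $t$ is the largest number with $\|u(t)\|\le\Delta_k$ in $\{\theta^j/\beta_k: j\ge0\}$ if $\theta<1$, or in $(0,1/\beta_k]$ if $\theta=1$. Take any feasible point $d^k$ of (5) with $Q_k(d^k)\le Q_k(u^k)$ and $N(x^k+u^k)\subset N(x^k+d^k)$.*

(ii) *Let $\theta=1$, and let $u^k=d^k$ be a global solution of (5).*

**Proof.** (i) We have $\nu^k=-g^k-u^k/t\in N(x^k+u^k)$, and $\|u(t)\|/t$ is nonincreasing in $t$ [6, Lemma 2.2]. If $t=1/\beta_k$, then $\|u^k\|\ge\pi_k/\beta_k$ and (7) holds with $\lambda_k=0$. Otherwise $\|u^k\|\ge\theta\Delta_k$ and (7) holds with $\lambda_k=1/t$. In both cases $-(g^k)^Tu^k\ge\|u^k\|^2/t$, so

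$$\mathrm{pred}_k\ge\frac{\|u^k\|^2}{2t}\ge\frac{\pi_k\|u^k\|}{2},$$

which gives (6).

(ii) The center of the ball is feasible, so the optimality conditions read $g^k+G_kd^k+\nu^k+\lambda_kd^k=0$, with $\nu^k\in N(x^k+d^k)$, $\lambda_k\ge0$, and $\lambda_k=0$ if $\|d^k\|<\Delta_k$. This gives (7), and (6) follows by comparison with (i). □

## 3. Convergence of the projected gradient

We use the following hypotheses, of which the first four are those of [7].

**H1.** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $\Omega$.

**H2.** The quantity $F=f(x^0)-\inf_\Omega f$ is finite.

**H3.** There is $\beta\ge1$ with $1+\|G_k\|\le\beta$ for all $k$.

**H4.** There is $c_2>0$ with $\|g^k-\nabla f(x^k)\|\le c_2\Delta_k$ for all $k$.

**H5.** Every computed step is a $\theta$-step, with $\theta$ and $c_3$ independent of $k$.

Some statements need one more hypothesis. It holds for exact solutions of (5) with the usual choice of $\eta_2$.

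**H6.** Hypothesis H5 holds with $\theta=1$ and $u^k=d^k$, and $\eta_2<1$.

The trial, successful and reducing iterations form the sets

$$\mathcal T=\{k:\Delta_k\le\alpha\pi_k\},\qquad \mathcal S=\{k\in\mathcal T:\gamma_k>\eta\},\qquad \mathcal R=\{k:\Delta_{k+1}<\Delta_k\}.$$

Every index belongs to $\mathcal S\cup\mathcal R$. We put $s_k=s(x^k)$ and $\kappa=3c_2+2c_3+L+\beta$. For $k\in\mathcal T$ we define

$$\sigma_k=\lambda_k\|u^k\|,\qquad e^k=\nabla f(x^k)+\nu^k+\lambda_ku^k,$$

so that $\|e^k\|\le(c_2+c_3)\Delta_k$.

The first lemma says that, up to small errors, $\sigma_k$ lies between the values of $s$ after and before the step, and controls the decrease.

**Lemma 3.1.** *Suppose that H1 to H5 hold, and let $k\in\mathcal T$. Then*

(a) *$s(x^k+d^k)\le\sigma_k+\kappa\Delta_k$ and $\sigma_k\le s_k+\kappa\Delta_k$;*

(b) *both $-\nabla f(x^k)^Tu^k$ and $\mathrm{pred}_k$ are at least $\theta\sigma_k\Delta_k-\kappa\Delta_k^2$;*

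(c) *$\mathrm{pred}_k\ge-\nabla f(x^k)^Tw-\kappa\Delta_k^2$ whenever $x^k+w\in\Omega$ and $\|w\|\le\theta\Delta_k$;*

(d) *$|\mathrm{ared}_k-\mathrm{pred}_k|\le\kappa\Delta_k^2$;*

(e) *if $\gamma_k\le\bar\eta<1$, then $\mathrm{pred}_k\le\dfrac{\kappa\Delta_k^2}{1-\bar\eta}$ and $\sigma_k\le\dfrac{2\kappa\Delta_k}{\theta(1-\bar\eta)}$.*

**Proof.** We omit the index $k$. Since $\nu\in N(x+d)$,

$$s(x+d)\le\|\nabla f(x+d)+\nu\|\le\sigma+\|e\|+L\Delta.$$

Since $\nu\in N(x+u)$, we have $\nu^Tu\ge0$, and so

$$-\nabla f(x)^Tu=\nu^Tu+\lambda\|u\|^2-e^Tu\ge(\sigma-\|e\|)\|u\|.$$

By (3) this gives $\sigma\le s(x)+\|e\|$, which is also true if $u=0$. Thus (a) holds. The same inequality proves (b), because $\sigma\|u\|\ge\theta\sigma\Delta$ and

$$\mathrm{pred}\ge Q(0)-Q(u)\ge-\nabla f(x)^Tu-(c_2+\beta/2)\Delta^2. \tag{8}$$

For $w$ as in (c), we have $\nu^T(u-w)\ge0$. Also $\lambda u^T(u-w)\ge0$, because $\|u\|\ge\|w\|$ when $\lambda>0$. Hence

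$$\nabla f(x)^T(w-u)\ge e^T(w-u)\ge-2(c_2+c_3)\Delta^2,$$

and (c) follows from (8). By H1, H3 and H4, $|\mathrm{ared}-\mathrm{pred}|\le(L/2+c_2+\beta/2)\Delta^2$, which gives (d). Finally, if $\gamma\le\bar\eta$, then $(1-\bar\eta)\,\mathrm{pred}\le\mathrm{pred}-\mathrm{ared}$, and (e) follows from (d) and (b). □

Next we record that the radii are square summable. Estimates of this type are known [9,14], and we include the short proof.

**Lemma 3.2.** *Suppose that H1 to H5 hold. Then $\sum_k\Delta_k^2\le D$, where $D$ depends only on $F$, $c_1$, $\beta$ and the parameters of the algorithm. The set $\mathcal R$ is infinite, and if $(x^k)$ converges, then its limit is stationary.*

**Proof.** Let $c_4=\eta_1c_1\min\{1,1/(\alpha\beta)\}/\alpha$. For $k\notin\mathcal R$, condition (6) and $\pi_k\ge\Delta_k/\alpha$ give

$$f(x^k)-f(x^{k+1})\ge c_4\Delta_k\min\{\Delta_k,1\}.$$

Hence these radii are at most $\bar\Delta=\max\{1,F/c_4\}$, and $\sum_{k\notin\mathcal R}\Delta_k^2\le\bar\Delta F/c_4$. Summing $\Delta_{k+1}^2\le\tau_1^2\Delta_k^2$ over $\mathcal R$ and $\Delta_{k+1}^2\le\tau_2^2\Delta_k^2$ over its complement, we bound every partial sum by

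$$D=\frac{\Delta_0^2+\tau_2^2\bar\Delta F/c_4}{1-\tau_1^2}.$$

So $\Delta_k\to0$ and $\mathcal R$ is infinite.

For $k\notin\mathcal T$ we have $\pi_k<\Delta_k/\alpha$. For $k\in\mathcal T\cap\mathcal R$, condition (6) and Lemma 3.1(e) give $\pi_k=O(\Delta_k)$. Thus $\pi_k\to0$ along $\mathcal R$. If $x^k\to x^*$, then $g^k\to\nabla f(x^*)$, and therefore $P_\Omega(x^*-\nabla f(x^*))=x^*$. □

Although $s$ is discontinuous, the sequence $(s_k)$ has a limit for every choice of the parameters.

**Lemma 3.3.** *Suppose that H1 to H5 hold. Then*

$$\sum_{k\in\mathcal S}s_{k+1}\Delta_k\le D':=\frac{F+3\kappa D}{\theta}, \tag{9}$$

*and $s_\infty=\lim_k s_k$ exists and is finite. If $\mathcal S$ is finite, then $s_\infty=0$.*

**Proof.** For $k\in\mathcal S$, Lemma 3.1(a), (b) and (d) give $\mathrm{ared}_k\ge\theta s_{k+1}\Delta_k-3\kappa\Delta_k^2$, which proves (9). Moreover $s_{k+1}\le s_k+2\kappa\Delta_k$, and hence

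$$s_{k+1}^2-s_k^2\le4\kappa s_{k+1}\Delta_k.$$

For $k\notin\mathcal S$ we have $s_{k+1}=s_k$. The nonnegative sequence $(s_k^2)$ thus has summable positive increments, so it converges. If $\mathcal S$ is finite, then $(x^k)$ is eventually constant and Lemma 3.2 applies. □

The threshold appears in the following lemma. Above it, any step tried immediately after a reduction of the radius ends at a point with small projected gradient.

**Lemma 3.4.** *Suppose that H1 to H5 hold and $\alpha\theta\tau_1>1$. If $k\in\mathcal T$ and $k-1\in\mathcal R$, then $\sigma_k\le M\Delta_k$, where*

$$M=\max\Big\{\frac{2\alpha\kappa}{\alpha\theta\tau_1-1},\ \frac{4\kappa}{\theta^2\tau_1^2(1-\eta_1)}\Big\}.$$

**Proof.** Write $\Delta=\Delta_k=\tau_1\Delta_{k-1}$. We may assume $\lambda_k>0$, so that $\|u^k\|\ge\theta\Delta$.

Suppose first that $k-1\notin\mathcal T$. Then $x^k=x^{k-1}$, and $p=p^{k-1}$ satisfies $\|p\|<\Delta/(\alpha\tau_1)<\Delta$. By (4) and the monotonicity of the normal cone,

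$$(\nu^k+g^{k-1}+p)^T(u^k-p)\ge0.$$

The first factor equals $v-\lambda_ku^k$, where $v=e^k+g^{k-1}-\nabla f(x^k)+p$ has norm at most $\kappa\Delta/\tau_1$. Therefore

$$\sigma_k\Big(\theta-\frac1{\alpha\tau_1}\Big)\Delta\le\lambda_k(u^k)^T(u^k-p)\le v^T(u^k-p)\le\frac{2\kappa\Delta^2}{\tau_1},$$

which gives the first term in $M$.

Suppose now that $k-1\in\mathcal T$, so that $\gamma_{k-1}<\eta_1$. If $k-1\in\mathcal S$, Lemma 3.1(a) and (e) give

$$\sigma_k\le\sigma_{k-1}+2\kappa\Delta_{k-1}\le\frac{4\kappa\Delta}{\theta\tau_1(1-\eta_1)}.$$

If $k-1\notin\mathcal S$, then $x^k=x^{k-1}$. We apply Lemma 3.1(b) at iteration $k$, and parts (c) and (e) at iteration $k-1$ with $w=\theta u^k$. This gives

$$\theta(\theta\sigma_k\Delta-\kappa\Delta^2)\le\mathrm{pred}_{k-1}+\kappa\Delta_{k-1}^2\le\frac{2\kappa\Delta^2}{\tau_1^2(1-\eta_1)}.$$

In both cases $\sigma_k\le M\Delta$. □

We can now prove the main result of this section. Note that $\eta=0$ is allowed.

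**Theorem 3.5.** *Suppose that H1 to H5 hold and $\alpha\theta\tau_1>1$.*

(i) *We have $s(x^k)\to0$.*

(ii) *For $\varepsilon>0$, the number of successful iterations before the first iterate with $s(x^k)\le\varepsilon$ is at most*

$$1+D'\max\Big\{\frac1{\Delta_0\varepsilon},\frac{M+\kappa}{\varepsilon^2}\Big\}.$$

(iii) *If also H6 holds and $\tau_2>1$, then there is a constant $C$ with $s(x^{k+1})\le C\Delta_k$ for all $k\in\mathcal S$. Consequently, at most $C^2D\varepsilon^{-2}$ successful iterations of the whole run end at a point with $s>\varepsilon$.*

**Proof.** (i) By Lemma 3.3 we may assume that $\mathcal S$ is infinite. Given $j\in\mathcal R$, let $k$ be the first successful index after $j$. Then $k-1\in\mathcal R$, so Lemmas 3.1(a) and 3.4 give

$$s_{k+1}\le(M+\kappa)\Delta_k. \tag{10}$$

Since $\mathcal R$ is infinite and $\Delta_k\to0$, we conclude that $s_\infty=0$.

(ii) Let $K$ be the first index with $s_K\le\varepsilon$. We claim that $\Delta_k\ge\min\{\Delta_0,\varepsilon/(M+\kappa)\}$ for all $k\in\mathcal S$ with $k\le K-2$. This is clear for $k=0$, and follows from (10) if $k-1\in\mathcal R$. Otherwise $k-1\in\mathcal S$ and $\Delta_k\ge\Delta_{k-1}$, so induction applies. The bound now follows from (9).

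(iii) Let $q_k=\sigma_k/\Delta_k$ for $k\in\mathcal T$. If $k=0$, then $q_k\le s_0/\Delta_0+\kappa$, and if $k-1\in\mathcal R$, then $q_k\le M$. In the remaining case $k-1\in\mathcal S$ and $\sigma_k\le\sigma_{k-1}+2\kappa\Delta_k$.

If the radius was expanded, this gives $q_k\le q_{k-1}/\tau_2+2\kappa$. If it was kept, then either $\|d^{k-1}\|<\Delta_{k-1}$, so that $\sigma_{k-1}=0$, or $\gamma_{k-1}\le\eta_2$. By Lemma 3.1(e), $q_k\le4\kappa/(1-\eta_2)$ in both situations. By induction,

$$q_k\le\max\Big\{\frac{s_0}{\Delta_0}+\kappa,\ M,\ \frac{4\kappa}{1-\eta_2},\ \frac{2\kappa\tau_2}{\tau_2-1}\Big\}.$$

Lemmas 3.1(a) and 3.2 complete the proof. □

The passage from $s(x^k)\to0$ to identification is classical [2,3]. We state two instances.

**Corollary 3.6.** *Suppose that H1 to H5 hold and $\alpha\theta\tau_1>1$.*

(i) *Let $\Omega=\{x:h_i(x)\le0,\ i=1,\dots,m\}$, with $h_i$ convex and continuously differentiable. Suppose that a subsequence of $(x^k)$ converges to a point $x^*$ at which the active gradients are linearly independent. Then each constraint with a positive multiplier at $x^*$ is active at all but finitely many terms of the subsequence.*

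(ii) *Suppose that $f$ is convex, that the solution set $X^*$ is nonempty, and that $f(x)-\min_\Omega f\ge\zeta\operatorname{dist}(x,X^*)$ on $\Omega$ for some $\zeta>0$. Then $x^k\in X^*$ for all large $k$. This applies to every solvable linear program.*

**Proof.** (i) Near $x^*$, only constraints active at $x^*$ can be active, and the normal cone is generated by the active gradients. So, along the subsequence, there are vectors $\mu^k\ge0$, supported on the constraints active at $x^k$, with $\nabla f(x^k)+\sum_i\mu_i^k\nabla h_i(x^k)\to0$. By linear independence, $\mu^k$ converges to the multiplier at $x^*$.

(ii) Convexity and (3), with $y$ the projection of $x$ onto $X^*$, give $s(x)\ge\zeta$ on $\Omega\setminus X^*$. Solvable linear programs satisfy the growth condition [2]. □

The bound in Theorem 3.5(ii) cannot be extended to all iterations. When minimizing $x$ over $[0,\infty)$ from a tiny $x^0$, arbitrarily many reductions precede the first step. We also stress that the results concern the iterates themselves. By (4), the auxiliary point $x^k+p^k$ satisfies $s(x^k+p^k)\le(1+L)\pi_k+c_2\Delta_k$, so it can be used to estimate the active set for any $\alpha$.

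## 4. Failure of identification

We first show that the threshold is exact, including the case of equality.

**Theorem 4.1.** *Fix $\theta\in(0,1]$ and any parameters of Algorithm 1 with $\alpha\theta\tau_1\le1$. For the problem of minimizing $x_2$ over $\{x\in\mathbb R^2:x_2\ge0\}$, there is a run satisfying H1 to H5 in which the constraint is never active and $s(x^k)=1$ for all $k$. If $\theta=1$, all its steps are global solutions of (5).*

**Proof.** Put $\tau=\tau_2$ if $\theta=1$ and $\eta_2<1$, and $\tau=1$ otherwise. Let

$$\varphi(\delta)=\frac{\theta\delta}{\sqrt{1+\delta^2/\alpha^2}}<\theta\delta\qquad(\delta>0).$$

Choose $\delta_0=\tau_1^{m_0}\Delta_0\le1$ so small that $1/(1+\delta_0^2/\alpha^2)$ exceeds $\eta_1$, and also exceeds $\eta_2$ if $\eta_2<1$. Then choose $\delta_{i+1}=\tau\tau_1^{m_{i+1}}\delta_i$, with positive integers $m_{i+1}$ so large that

$$2\delta_{i+1}<\theta\delta_i-\varphi(\delta_i).$$

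In particular $\delta_{i+1}<\delta_i/2$. Hence the numbers $b_i=\sum_{j\ge i}\varphi(\delta_j)$ satisfy

$$0<b_i\le\varphi(\delta_i)+2\delta_{i+1}<\theta\delta_i.$$

Start at $(0,b_0)$ and use $G_k=0$ throughout. Suppose that $x_2^k=b_i$ and $\Delta_k=\delta_i\tau_1^{-m}$ for an integer $m\ge0$.

If $m\ge1$, take $g^k=(0,1)$. Then $\alpha\pi_k=\alpha b_i<\alpha\theta\delta_i\le\Delta_k$, and the radius is reduced.

If $m=0$, take $g^k=(\delta_i/\alpha,1)$. Then $\pi_k\ge\delta_i/\alpha$, so a step is tried. The step $d^k=-\theta\delta_ig^k/\|g^k\|$ leads to the height $b_i-\varphi(\delta_i)=b_{i+1}$. It satisfies (7) with $u^k=d^k$ and $\nu^k=0$, it satisfies (6) with $c_1=\theta$, and it solves (5) if $\theta=1$. Its ratio is $\gamma_k=1/(1+\delta_i^2/\alpha^2)$. So it is accepted, and the new radius is $\tau\delta_i=\delta_{i+1}\tau_1^{-m_{i+1}}$.

The construction continues indefinitely, and H4 holds with $c_2=1/\alpha$. □

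For $\alpha<1$, failure occurs near every sharp minimizer, whatever the models and the steps.

**Proposition 4.2.** *Suppose that H1 to H4 hold and $\alpha<1$. Let $x^*\in\Omega$ and $\zeta>0$ satisfy $\nabla f(x^*)^T(y-x^*)\ge\zeta\|y-x^*\|$ for all $y\in\Omega$. If $x^0\ne x^*$ is close enough to $x^*$ and $\Delta_0$ is small enough, then $s(x^k)\ge\zeta/2$ for all $k$.*

**Proof.** Let $\varepsilon=\zeta/(2(1+L+c_2\tau_2))$. Assume that $\|x^0-x^*\|\le\varepsilon$, $\Delta_0\le\varepsilon$ and $f(x^0)\le f(x^*)+\zeta\varepsilon/2$. We prove by induction that $0<\|x^k-x^*\|\le\varepsilon$ and $\Delta_k\le\tau_2\varepsilon$.

These bounds place $x^k-g^k-x^*$ within distance $\zeta$ of $-\nabla f(x^*)$, and hence in $N(x^*)$. Thus $\pi_k=\|x^k-x^*\|$. If $k\notin\mathcal T$, the bounds clearly persist. If $k\in\mathcal T$, then $\Delta_k<\|x^k-x^*\|$, so $\Delta_{k+1}\le\tau_2\varepsilon$ and $0<\|x^{k+1}-x^*\|\le2\varepsilon$. By H1,

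$$\frac{\zeta\varepsilon}2\ge f(x^{k+1})-f(x^*)\ge(\zeta-L\varepsilon)\|x^{k+1}-x^*\|\ge\frac\zeta2\|x^{k+1}-x^*\|,$$

which closes the induction. Finally, (3) with $y=x^*$ gives $s_k\ge\zeta-L\varepsilon\ge\zeta/2$. □

To understand the remaining values of $\alpha$, consider the problem

$$\text{minimize } x\quad\text{subject to } x\ge0, \tag{11}$$

with the exact model and exact steps $d^k=-\min\{x^k,\Delta_k\}$. Here $\pi_k=\min\{x^k,1\}$.

If $\alpha\le1$, every step has length $\Delta_k$. The solution can then be reached only if $x^0$ is a finite sum of numbers $\Delta_0\tau_1^i\tau_2^j$, that is, from countably many starting points.

If $\alpha>1$, $\eta_2<1$ and $x^0\le1$, the ratio $r_k=x^k/\Delta_k$ obeys

$$r_{k+1}=\begin{cases}r_k/\tau_1,& r_k<1/\alpha,\\ 0,& 1/\alpha\le r_k\le1,\\ (r_k-1)/\tau_2,& r_k>1.\end{cases} \tag{12}$$

The solution is reached exactly when the orbit falls into the window $[1/\alpha,1]$. For $\tau_2=1$, the algorithm computes until then the greedy expansion of $x^0/\Delta_0$ in base $1/\tau_1$ [13], each digit being the number of steps taken with one radius.

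For example, let $\tau_1=1/2$, $\tau_2=1$, $\alpha=4/3$ and $\Delta_0=1$. The run from $x^0\in(0,1)$ fails if and only if the binary expansion of $x^0$ does not terminate and has no two consecutive ones. These points form an uncountable set of measure zero. Such sets are well studied for expanding maps with a hole [15].

The next theorem shows that (12) describes every failure, for any feasible set, objective function and models. With randomization in mind, from now on we let the $j$th reduction of the radius use a factor $\xi_j\in[\tau',\tau'']\subset(0,1)$ in place of $\tau_1$. Lemmas 3.1 to 3.3 remain valid, with $\tau''$ replacing $\tau_1$ in $D$.

**Theorem 4.3.** *Suppose that H1 to H6 hold and $s_\infty>0$. Then $\mathcal S$ is infinite, the lengths $\ell_k=\sum_{j\ge k}\|x^{j+1}-x^j\|$ are finite and positive, and $(x^k)$ converges to a stationary point $x^*$. With $r_k=\ell_k/\Delta_k$, the following statements hold.*

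(i) *$\|x^k-x^*\|/\ell_k\to1$ and $(f(x^k)-f(x^*))/\ell_k\to s_\infty$.*

(ii) *For all large $k\in\mathcal S$, we have $k\notin\mathcal R$, $r_k>1$ and $r_{k+1}=(r_k-1)/\tau_2$.*

(iii) *For $k\notin\mathcal S$, we have $r_{k+1}=r_k/\xi$, where $\xi$ is the factor used at iteration $k$. Moreover,*

$$\limsup_{k\to\infty,\ k\notin\mathcal S}r_k\le\frac1\alpha.$$

**Proof.** The initial assertions follow from Lemmas 3.2 and 3.3, since (9) gives $\sum_{k\in\mathcal S}\Delta_k<\infty$.

By Lemma 3.1(a), $\sigma_k\to s_\infty$ along $\mathcal S$. Hence, for large $k\in\mathcal S$, we have $\lambda_k>0$ and $\|d^k\|=\Delta_k$. Lemma 3.1(e) also gives $\gamma_k>\eta_2$. So $\Delta_{k+1}=\tau_2\Delta_k$ and $\ell_{k+1}=\ell_k-\Delta_k>0$, which proves (ii).

For the same indices, Lemma 3.1 and (3) give

$$\sigma_k\Delta_k-2\kappa\Delta_k^2\le\mathrm{ared}_k\le s_k\Delta_k+\frac L2\Delta_k^2.$$

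Summing, we obtain $f(x^k)-f(x^*)=(s_\infty+o(1))\ell_k$. As $\|x^k-x^*\|\le\ell_k$, it follows from H1 that

$$\nabla f(x^k)^T(x^k-x^*)=(s_\infty+o(1))\ell_k. \tag{13}$$

By (3), the left-hand side is at most $s_k\|x^k-x^*\|$. This proves (i).

The recursion in (iii) is immediate. To prove the bound, consider first $k\notin\mathcal T$ and let $z=x^k+p^k$. By (4), $(g^k+p^k)^T(z-x^*)\le0$. Together with (3) and H4, this gives

$$\begin{aligned}\nabla f(x^k)^T(x^k-x^*)&=\nabla f(x^k)^T(x^k-z)+\nabla f(x^k)^T(z-x^*)\\&\le s_k\pi_k+(c_2\Delta_k+\pi_k)(\pi_k+\ell_k).\end{aligned}$$

Since $\pi_k<\Delta_k/\alpha\to0$, comparison with (13) yields $\ell_k\le(1+o(1))\pi_k$. Thus $r_k\le(1+o(1))/\alpha$.

Consider now $k\in\mathcal T\setminus\mathcal S$. We apply Lemma 3.1(c) and (e) with $w=\min\{1,\Delta_k/\ell_k\}(x^*-x^k)$. By (13),

$$(s_\infty+o(1))\min\{\ell_k,\Delta_k\}\le\frac{2\kappa\Delta_k^2}{1-\eta}.$$

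So $r_k\to0$ along these indices, if there are infinitely many. □

We now show that the orbits that avoid a window are rare. Fix $a\in(0,1)$ and a sequence $\xi=(\xi_j)$ in $[\tau',\tau'']$. The *orbit* of $r\ge0$ starts at $z_0=r$ and evolves as follows.

- If $z_i\ge1$, then $z_{i+1}=(z_i-1)/\tau_2$. We call this a step.
- If $z_i\le a$, and this happens for the $j$th time, then $z_{i+1}=z_i/\xi_j$. We call this a reduction.
- If $a<z_i<1$, the orbit stops.

Let $E(\xi)$ be the set of $r\in[0,1/\tau']$ whose orbit never stops. It contains $0$.

**Lemma 4.4.** *The set $\{(r,\xi):r\in E(\xi)\}$ is compact in the product topology, and each $E(\xi)$ has Lebesgue measure zero.*

**Proof.** Suppose that an orbit stops at time $i$. The sets $[0,a]$ and $[1,\infty)$ are at a positive distance. So, for nearby data, the orbit either stops earlier or makes the same moves and enters $(a,1)$ at time $i$. Stopping is therefore an open condition, which proves compactness.

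Let $r\in E(\xi)$, and let $\Lambda_i$ be the product of the divisors used before time $i$. The nonnegative quantity $z_i\Lambda_i$ decreases by $\Lambda_i$ at a step and is unchanged at a reduction. Hence the $\Lambda_i$ are summable over the step times.

The set $I$ of reduction times is infinite, because each step lowers $z_i$ by at least one. Moreover $\inf_{i\in I}\Lambda_i=0$. This is clear if there are finitely many steps. Otherwise, infinitely many $i\in I$ are followed by a step, and for them $\Lambda_i\le\Lambda_{i+1}/\tau'\to0$.

Put $y_i=(1-z_i)\Lambda_i>0$ for $i\in I$. There are indices $i\in I$, with $y_i$ arbitrarily small, such that $y_i\le y_l$ for all earlier $l\in I$. Take such an $i$ and let $ay_i<y<y_i$. Up to time $i$, and as long as it has not stopped, the orbit of $r+y$ equals $z_l+y/\Lambda_l$. Indeed, this number is at least one at the step times and less than one at the reduction times. At time $i$ it exceeds $z_i+a(1-z_i)\ge a$ and is less than one, so the orbit stops.

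Thus $(r+ay_i,r+y_i)$ does not meet $E(\xi)$. No point of $E(\xi)$ is a density point, and the Lebesgue density theorem completes the proof. □

Suppose now that the factors are random. We call the run *nonanticipating* if everything computed before $\xi_j$ is used is a measurable function of $\xi_1,\dots,\xi_{j-1}$. The models and steps may otherwise be chosen adversarially.

**Theorem 4.5.** *Let $\xi_1,\xi_2,\dots$ be independent, with a common bounded density supported in $[\tau',\tau'']\subset(0,1)$.*

(i) *If $\alpha>1$, then $s(x^k)\to0$ almost surely for every nonanticipating run satisfying H1 to H6. In particular, the conclusions of Corollary 3.6 hold almost surely.*

(ii) *If $\alpha\le1$, then for almost every $x^0>0$ the run on (11) with exact models and steps almost surely has $s(x^k)=1$ for all $k$.*

**Proof.** (i) Fix $a\in(1/\alpha,1)$, and let $B$ be the event $s_\infty>0$. The ratio $r_k$ depends on the future of the run, so we first replace it by a function of $x^k$ and $\Delta_k$. Define

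$$\chi_k=\max\{\nabla f(x^k)^T(x^k-y):y\in\Omega,\ \|y-x^k\|\le\Delta_k\},\qquad\rho_k=\frac{\chi_k}{s_k\Delta_k},$$

with $\rho_k=0$ if $s_k=0$.

On $B$, Theorem 4.3 gives $r_k\le a$ for large $k\notin\mathcal S$, so $y=x^*$ is admissible in this maximum. For every admissible $y$, the stationarity of $x^*$ gives

$$\nabla f(x^k)^T(x^*-y)\le(\nabla f(x^k)-\nabla f(x^*))^T(x^*-y)\le L\ell_k(\ell_k+\Delta_k).$$

By (13), $\chi_k=(s_\infty+o(1))\ell_k$ along $k\notin\mathcal S$. Hence $\rho_k-r_k\to0$ along these indices.

Let $k_j$ be the index of the $j$th reduction, and let $E_j=E(\xi_{j+1},\xi_{j+2},\dots)$. On $B$, Theorem 4.3 shows that $k_j\notin\mathcal S$ and $r_{k_j}/\xi_j\in E_j$ for all large $j$. Therefore

$$\operatorname{dist}(\rho_{k_j}/\xi_j,E_j)\to0\qquad\text{on }B. \tag{14}$$

Also on $B$, we have $k_j+1\in\mathcal S$ for infinitely many $j$. For large such $j$ we get $r_{k_j}>\tau'$, and so $\rho_{k_j}\ge\tau'/2$.

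Given $m\ge1$ and $\delta>0$, let $J$ be the first $j\ge m$ with $\rho_{k_j}\ge\tau'/2$, and consider the event

$$A_m=\{J<\infty,\ \operatorname{dist}(\rho_{k_J}/\xi_J,E_J)\le\delta\}.$$

By (14), $B\subset\liminf_mA_m$.

The event $\{J=j\}$ and the value $\rho_{k_j}$ are determined by $\xi_1,\dots,\xi_{j-1}$, while $E_j$ is determined by the factors after $\xi_j$. Let $H$ bound the density of $\xi_j$. For fixed $\rho\ge\tau'/2$, the variable $\rho/\xi_j$ has density at most $H/\rho\le2H/\tau'$. Conditioning on all factors except $\xi_j$, and then summing over $j$, we obtain

$$\mathbb P(A_m)\le\frac{2H}{\tau'}\,\mathbb E\big[\operatorname{meas}\{y:\operatorname{dist}(y,E(\xi))\le\delta\}\big].$$

By Fatou's lemma the same bound holds for $\mathbb P(B)$. By Lemma 4.4 and dominated convergence, the right-hand side tends to zero with $\delta$. Hence $\mathbb P(B)=0$. The proof of Corollary 3.6 used the threshold only to obtain $s(x^k)\to0$, so it applies here.

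(ii) Every step has length $\Delta_k$. For fixed $\xi$, the solution can thus be reached only if $x^0$ is a finite sum of numbers $\Delta_0\tau_2^i\xi_1\cdots\xi_j$. These points form a countable set, and Fubini's theorem gives the claim. □

We emphasize that the existence of a universal threshold depends on the measure $\pi_k$ chosen in [7]. The method of [10] uses instead the largest decrease of the linear model over feasible steps of length at most one. When this measure is below a tolerance $\epsilon_C$, a step requires the radius to be at most $\mu$ times the measure. Take $f(x)=cx$ on $[0,\infty)$, with exact models and $0<c<\min\{\epsilon_C,1/\mu\}$. Every step from $x^k>0$ then has length at most $\mu cx^k<x^k$, so the bound is never reached. No choice of the parameters of that method gives identification on all problems.

## 5. Conclusions

We have determined when the derivative-free trust-region algorithm of [7] drives the projected gradient to zero. For the class of $\theta$-steps, this happens in every run satisfying the original hypotheses if and only if $\alpha\theta\tau_1>1$. The condition can be checked before the run. With exact subproblem solutions and a radius that is halved, it reads $\alpha>2$, and the choice $\alpha=1$ never satisfies it.

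For exact steps and $\eta_2<1$, all failures eventually follow one scalar recursion, and random contraction lowers the threshold to $\alpha>1$. We have not shown that, for fixed $\tau_1$ and $1<\alpha\le1/\tau_1$, failure on a general problem is confined to a null set of initial data. Such a statement would presumably require assumptions on how the models are built.
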